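# On Noise-Free and Agnostic Learning of Linear Combinations of Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether noise-free observations make it easier to learn linear combinations of basis functions under a bound on the total weight. For proper learning they do not. We give a polynomial-time reduction from proper agnostic learning to proper noise-free learning which works for every class of basis functions, and indeed for every convex class of bounded functions. For $\{0,1\}$-valued basis functions, both problems are equivalent to agnostic PAC learning of a single basis function. This gives a converse to a theorem of Lee, Bartlett and Williamson. The equivalence depends on meeting the weight bound. Assuming one-way permutations exist, we construct a class for which noise-free learning is easy if the learner may exceed the bound by a factor $1+o(1)$, while agnostic learning is hard even if it may exceed the bound by a logarithmic factor.

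## 1 Introduction

This paper compares two learning problems for two layer networks with any number of hidden units and a bounded sum of absolute output weights. In *noise-free* learning, the observations are exact values of some network. In *agnostic* learning they are arbitrary, and the learner competes with the best network. Lee, Bartlett and Williamson [18] showed that a proper agnostic learner for the basis functions yields one for the networks, and noted that noise-free learning is covered as a special case. Is the special case any easier?

Experience with single basis functions suggests that it should be. Monomials and halfspaces are properly learnable without noise, but their proper agnostic learning is NP-hard [14, 17]. The general reductions from noisy to noise-free learning also have serious limits. That of Hopkins, Kane, Lovett and Mahajan [15] runs the learner on all labellings of a sample by the class, which can take exponential time. The subsampling method of Kearns and Li [16] is efficient, but tolerates only a noise rate of about $(\log M)/M$ for a learner using $M$ examples. We show that for convex classes a proper noise-free learner can be made fully agnostic in polynomial time.

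The closest earlier work is the reduction from optimization to membership for convex bodies, due to Yudin and Nemirovskii (see [12, 19]). Equivalences of this kind are known for dual norms [8] and for marginals of graphical models [20]. The classical reduction needs a known ball inside the body. A class of networks restricted to a sample need not contain any ball, and may be thin in unknown directions and at many scales. We cannot simply thicken it, because a noise-free learner promises nothing about labels even slightly outside the class. Our main step removes the need for a ball, by running the learner on suitably chosen subsets of the sample.

Section 3 shows how a proper noise-free learner can maximize any linear function of the values on a sample. Section 4 bounds the sample complexity and proves the equivalence of the two models. Section 5 adds agnostic PAC learning of $\{0,1\}$-valued basis functions to the equivalence. Section 6 shows that the result fails when the hypothesis class is enlarged, even slightly, and Section 7 gives some open problems.

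## 2 Definitions and Learning Models

### 2.1 Function Classes

All classes are indexed by a complexity parameter $n$, which we usually suppress. Basis functions and target functions map a domain $X$ to $[-1,1]$ and satisfy the usual measurability conditions. Functions are given by descriptions. We assume that in polynomial time one can recognize a valid description, evaluate the function it describes, and produce a description of at least one member of the class. Algorithms are randomized and, as in [18], arithmetic on reals has unit cost. We write $\log$ for the logarithm to base 2.

For a class $\mathcal G$ of basis functions, let
$$\mathcal N_K^{\mathcal G}=\Big\{\sum_{j=1}^k w_jg_j:\ k\ge 0,\ g_j\in\mathcal G,\ \sum_j|w_j|\le K\Big\}.$$
A network is described by listing its terms, and its *weight* is $\sum_j|w_j|$. By rescaling, it suffices to consider targets with $K=1$.

The class $\mathcal N_1^{\mathcal G}$ is convex. For any convex class, we accept a list of descriptions with convex coefficients as a description.

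### 2.2 Learning Models

**Definition 1** *A class $F$ is* efficiently agnostically learnable *if there is an algorithm with the following property. Given $\epsilon,\delta$, $T\ge1$ and examples from any distribution on $X\times[-T,T]$, it runs in time polynomial in $n,T,1/\epsilon,1/\delta$ and outputs a polynomial-time evaluable $h$ which, with probability at least $1-\delta$, satisfies*
$$\mathbf E(h(x)-y)^2\le\inf_{f\in F}\mathbf E(f(x)-y)^2+\epsilon .$$
*The class is* efficiently noise-free learnable *if this is required only when $y=f(x)$ for some $f\in F$, the distribution of $x$ being arbitrary. In either model the learner is* proper *if $h$ is described as a member of $F$.*

Following [17, 18], a $\{0,1\}$-valued class is *agnostically PAC learnable* if it has a proper efficient agnostic learner for the misclassification loss, with labels given by an arbitrary $\{0,1\}$-valued function.

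## 3 Optimization with a Noise-Free Learner

Throughout this section, $F$ is a convex class with a proper efficient noise-free learner. Fix distinct points $x_1,\dots,x_m$. We identify $f\in F$ with its vector of values on these points, while keeping its description. For $S\subseteq\{1,\dots,m\}$, let $f_S$ be the restriction of $f$ to $S$, and let $F_S=\{f_S:f\in F\}$.

**Theorem 2** *Given $c\in\mathbb R^m$ with $\|c\|_1\le1$ and $\eta,\delta\in(0,1)$, one can find, with probability at least $1-\delta$, a function $f\in F$ with*
$$c\cdot f\ge\sup_{g\in F}c\cdot g-\eta$$
*in time polynomial in $n,m,1/\eta,1/\delta$.*

We use the learner only through a procedure $\mathrm{Fit}(S,y,\rho)$, where $y\in\mathbb R^S$. It runs the learner on the uniform distribution over $\{(x_i,y_i):i\in S\}$, with accuracy $\rho^2/m$ and confidence $1/2$, and stops it at its time bound. If the output describes some $f\in F$ with $\|f_S-y\|_\infty\le\rho$, the procedure *succeeds* and returns $f$. Otherwise it fails.

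If $y\in F_S$, success has probability at least $1/2$. We make polynomially many calls, so by repeating each call we can ensure that, except with probability $\delta/2$, every call with $y\in F_S$ succeeds. We analyse the algorithms as though this always happens. Nothing is assumed about whether other calls succeed.

### 3.1 Projections Containing a Known Cube

The two lemmas of this subsection are a version of the classical reduction [12]. We include proofs because only inverse polynomial precision is available. The first uses the smoothing method of Flaxman, Kalai and McMahan [7].

**Lemma 3** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz for $\|\cdot\|_\infty$, with $L\ge1$. With probability $1-\delta$, one can minimize $\Phi$ over $[-2,2]^d$ to within $\eta$, using evaluations on $[-3,3]^d$ with error at most $\zeta$. Both $1/\zeta$ and the running time are polynomial in $d,L,1/\eta,1/\delta$.*

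**Proof.** Put $\beta=\eta\delta/4$, $h=\beta/L$ and $\zeta=\beta h/(4d)$. Let $\Phi_h(v)=\mathbf E\,\Phi(v+h\xi)$, with $\xi$ uniform on $[-1,1]^d$. This function is convex and within $\beta$ of $\Phi$, and
$$\partial_i\Phi_h(v)=\frac1{2h}\,\mathbf E\big[\Phi(v+h\xi^{i,+})-\Phi(v+h\xi^{i,-})\big],$$
where $\xi^{i,\pm}$ is $\xi$ with coordinate $i$ set to $\pm1$.

One draw of $\xi$ and $2d$ evaluations therefore give a gradient estimate whose entries have magnitude at most $2L$ and bias at most $\beta/(4d)$. Run $N\ge(8Ld/\beta)^2$ steps of projected gradient descent with these estimates. The box has Euclidean diameter $4\sqrt d$ and the estimates have norm at most $2L\sqrt d$. By the standard regret bound, the average iterate has expected excess $\Phi_h$-value at most
$$8Ld/\sqrt N+4d\cdot\beta/(4d)\le2\beta.$$
Its expected excess $\Phi$-value is thus at most $4\beta=\eta\delta$, and Markov's inequality applies. □

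**Lemma 4** *Suppose we know $z\in\mathbb R^S$ and $\sigma\in(0,1]$ with $z+[-\sigma,\sigma]^S\subseteq F_S$. Given $a\in\mathbb R^S$ with $\|a\|_1\le1$, one can find, with probability $1-\delta$, a function $f\in F$ maximizing $a\cdot f_S$ to within $\eta$. The time is polynomial in $n,m,1/\sigma,1/\eta,1/\delta$.*

**Proof.** Let $\gamma(v)=\inf\{t>0:z+v/t\in F_S\}$. This function is convex and positively homogeneous. It satisfies $\gamma(v)\le\|v\|_\infty/\sigma$, so it is $1/\sigma$-Lipschitz. Put $\psi=\max(1,\gamma)$.

We first evaluate $\psi(v)$ to within $\zeta\le1$, for $v\in[-3,3]^S$. Set $\rho=\zeta\sigma^2/4$ and call $\mathrm{Fit}(S,z+v/t,\rho)$ for $t=1,1+\zeta,1+2\zeta,\dots$ until it returns some $f$. Every $t>\gamma(v)$ gives a point of $F_S$, so the search stops with $t\le\psi(v)+\zeta\le4/\sigma$. Conversely, $\gamma(f_S-z)\le1$, so
$$\gamma(v)\le t(1+\rho/\sigma)\le t+\zeta.$$
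Hence $|t-\psi(v)|\le\zeta$.

Now apply Lemma 3 to $\Phi(v)=2(\psi(v)-1)-a\cdot v$. For $y\in F_S$ we have $y-z\in[-2,2]^S$ and $\Phi(y-z)=-a\cdot(y-z)$. We therefore obtain $v$ with
$$-\Phi(v)\ge\sup_{y\in F_S}a\cdot(y-z)-\eta/2 .$$
Evaluate $\psi(v)$ once more with $\zeta=\eta/6$, obtaining $t$ and $f$, and put $u=f_S-z$. Since $a\cdot u\le2$ and $t\rho\le\zeta$,
$$a\cdot v\le t(a\cdot u+\rho)\le a\cdot u+2(t-1)+\zeta\le a\cdot u+2(\psi(v)-1)+3\zeta .$$
Thus $a\cdot u\ge-\Phi(v)-\eta/2$, and we return $f$. □

### 3.2 Finding a Good Projection

We look for a set $S$ small enough that $F_S$ contains a known cube, and large enough that $f_S$ nearly determines $f$. The search maximizes a determinant locally, as in skeleton approximation of matrices [11] and the construction of barycentric spanners [2]. Those methods assume access to the matrix or to an optimization oracle. Here we can optimize only over the current projection, and must test each further coordinate using labels which are exactly realizable.

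**Proof of Theorem 2.** Put
$$r=\frac{\eta}{48(m+1)},\qquad\sigma=\frac r{2m(m+1)} .$$
The algorithm keeps a set $S$ of size $d$ and functions $f^0,\dots,f^d\in F$, such that the square matrix $A$ with columns $(1,f^j_S)$ is nonsingular. Define the potential
$$\Pi=|\det A|\,r^{-d}.$$
We start with $S=\emptyset$ and any $f^0$, so that $\Pi=1$. At all times $\Pi\le(m+1)!\,r^{-m}$.

For $y\in\mathbb R^S$, let $\lambda(y)=A^{-1}(1,y)$ be the vector of barycentric coordinates of $y$. Its entries sum to 1. Define the centroid, and the residual of $g\in F$, by
$$z=\frac1{d+1}\sum_jf^j,\qquad R(g)=g-\sum_j\lambda_j(g_S)f^j .$$
The residual vanishes on $S$. The algorithm repeatedly makes the first of the following three moves that applies.

*Deletion.* Suppose $|(A^{-1})_{ji}|\ge2/r$ for some $j$ and some $i\in S$. Remove $i$ and $f^j$. By the cofactor formula, $|\det A|$ is multiplied by $|(A^{-1})_{ji}|$, so $\Pi$ at least doubles.

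If no deletion applies, then for all $j,y,y'$,
$$|\lambda_j(y)-\lambda_j(y')|\le\frac{2m}r\|y-y'\|_\infty=\frac{\|y-y'\|_\infty}{(m+1)\sigma}.\tag{1}$$
Since $\lambda_j(z_S)=1/(d+1)$, every point of $z_S+[-\sigma,\sigma]^S$ has nonnegative barycentric coordinates. This cube lies in $F_S$, so Lemma 4 is available.

*Exchange.* For each $j$, use Lemma 4 to maximize $\lambda_j(f_S)$ and $-\lambda_j(f_S)$ over $F$ to within 1. By (1), accuracy $r/(2m)$ in the lemma suffices. If an output $f$ has $|\lambda_j(f_S)|\ge2$, replace $f^j$ by $f$. By Cramer's rule, $\Pi$ at least doubles.

If no exchange applies, then
$$|\lambda_j(g_S)|\le3\qquad\text{for all }j\text{ and all }g\in F.\tag{2}$$
When $S$ is empty, (2) is immediate and this step is skipped.

*Extension.* For each $i\notin S$ and each sign, call
$$\mathrm{Fit}\big(S\cup\{i\},\,(z_S,\ z_i\pm4r),\,r\sigma\big).$$
If a call returns $f$, add $i$ to $S$ and $f$ to the list. By (1), $\sum_j|\lambda_j(f_S)-1/(d+1)|\le r$, and so
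$$|R(f)_i|\ge4r-r\sigma-r\ge2r .$$
The number $R(f)_i$ is the Schur complement of $A$ in the enlarged matrix. Hence $|\det A|$ is multiplied by at least $2r$, and again $\Pi$ at least doubles.

After $O(m\log(2m/\eta))$ moves, no move applies. We claim that then
$$\|R(g)\|_\infty\le\eta/4\qquad\text{for every }g\in F.\tag{3}$$
For $0\le\theta\le1/(3(d+1))$, consider
$$z+\theta R(g)=\theta g+\sum_j\Big(\frac1{d+1}-\theta\lambda_j(g_S)\Big)f^j .$$
The coefficients on the right sum to 1, and they are nonnegative by (2). So this vector belongs to $F$, and it agrees exactly with $z$ on $S$. If $|R(g)_i|\ge12(d+1)r$, some permitted $\theta$ makes its $i$th coordinate exactly $z_i\pm4r$. An extension call would then have succeeded. This proves (3).

Finally, let $\ell(y)=\sum_j\lambda_j(y)\,(c\cdot f^j)$. By (3), $|c\cdot g-\ell(g_S)|\le\eta/4$ for all $g\in F$. By (1), the linear part of $\ell$ has $\ell_1$ norm at most $1/\sigma$. Use Lemma 4 to maximize $\ell(f_S)$ to within $\eta/2$, or take $f=f^0$ if $S$ is empty. The result maximizes $c\cdot f$ to within $\eta$.

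There are polynomially many calls to Lemma 4, and we divide the remaining failure probability $\delta/2$ among them. □

## 4 Sample Complexity and Equivalence of the Models

### 4.1 Bounding the Fat-Shattering Function

Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $F$ if there is $\tau\in\mathbb R^d$ such that, for every $s\in\{\pm1\}^d$, some $f\in F$ has $s_i(f(x_i)-\tau_i)\ge\gamma$ for all $i$. The largest such $d$ is $\mathrm{fat}_F(\gamma)$. We use the following standard consequence of the covering number bound of Alon et al.

**Theorem 5** ([1]; see also [18, Section 4]) *There is an absolute constant $c_0>0$ such that, for observations in $[-T,T]$, a sample of size polynomial in $\mathrm{fat}_F(c_0\epsilon/T)$, $T$, $1/\epsilon$ and $\log(1/\delta)$ has the following property with probability $1-\delta$. The empirical quadratic loss of every $f\in F$ is within $\epsilon$ of its expected loss.*

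In general, noise-free learnability does not bound $\mathrm{fat}_F$, because one exact value may encode the whole target [4]. Convexity rules this out.

**Lemma 6** *If a convex class $F$ has a proper noise-free learner using $M(\epsilon,\delta)\ge1$ examples, then $\mathrm{fat}_F(\gamma)<2M(\gamma^2/20,\gamma^2/20)$.*

**Proof.** Write $M$ for this sample size, and suppose $d\ge2M$ points are $\gamma$-shattered. The convex hull of the $2^d$ witnessing vectors contains $\tau+[-\gamma,\gamma]^d$. Indeed, in any direction $a$, the witness for the sign pattern of $a$ has $a\cdot(f-\tau)\ge\gamma\|a\|_1$.

So for each $s$, some member of $F$ takes exactly the values $\tau+\gamma s$. Choose $s$ uniformly and use the uniform distribution on the $d$ points. A test point is unseen with probability at least $1/2$, so the learner's expected loss is at least $\gamma^2/2$. Its guarantee bounds the same quantity by $\epsilon+4\delta=\gamma^2/4$, a contradiction. □

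### 4.2 The Agnostic Algorithm

**Theorem 7** *A convex class $F$ is properly efficiently agnostically learnable if and only if it is properly efficiently noise-free learnable. In particular, this holds for $\mathcal N_1^{\mathcal G}$, for every class $\mathcal G$ of basis functions.*

**Proof.** An agnostic learner is also a noise-free learner. For the converse, Lemma 6 and Theorem 5 give a polynomial sample size at which all empirical losses are accurate to $\epsilon/4$. It remains to minimize the empirical loss $\Lambda$ to within $\epsilon/2$ of its infimum $\Lambda^*$.

We use the conditional gradient iteration, as in [3, 18]. As a function of the values on the distinct sample points, $\Lambda$ has a gradient of $\ell_1$ norm at most $2(T+1)$. Given the current $f$, Theorem 2 finds $g\in F$ minimizing $\nabla\Lambda(f)\cdot g$ to within $\epsilon/6$. Replace $f$ by $f'=(1-\theta)f+\theta g$, where $\theta=\epsilon/24$. Expanding the square and using convexity,
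$$\Lambda(f')-\Lambda^*\le(1-\theta)(\Lambda(f)-\Lambda^*)+\theta\epsilon/6+4\theta^2 .$$
After $k$ steps the gap is at most $(T+1)^2e^{-\theta k}+\epsilon/3$, so polynomially many steps suffice. The output is a convex combination of members of $F$, and is therefore proper. □

## 5 Equivalence with Agnostic PAC Learning

Theorem 14 of [18] states that if a $\{0,1\}$-valued class $\mathcal G$ is agnostically PAC learnable, then its linear combinations are properly efficiently agnostically learnable. We prove the converse from the weaker, noise-free hypothesis. We assume that $\mathcal G$ contains the zero function with a known description. Adding it does not change $\mathcal N_1^{\mathcal G}$.

**Theorem 8** *For such a class $\mathcal G$, the following are equivalent.*

1. *$\mathcal N_1^{\mathcal G}$ is properly efficiently noise-free learnable.*
2. *$\mathcal N_1^{\mathcal G}$ is properly efficiently agnostically learnable.*
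3. *$\mathcal G$ is agnostically PAC learnable.*

**Proof.** It remains to show that the first statement implies the third. The VC-dimension of $\mathcal G$ is at most $\mathrm{fat}_{\mathcal N_1^{\mathcal G}}(1/2)$, which is polynomial by Lemma 6. So it suffices to minimize the number of mistakes on $M$ examples. This means maximizing $c\cdot g$ over $\mathcal G$, where $c_i$ is the number of positive examples at $x_i$ minus the number of negative ones.

Optimizing over $\mathcal N_1^{\mathcal G}$ maximizes $|c\cdot g|$ instead, so we must force the sign. For each $j$, let $c^j$ be $c$ with $3M$ added to coordinate $j$. Use Theorem 2 to maximize $c^j\cdot f$ over $\mathcal N_1^{\mathcal G}$ to within $1/2$. Return the best function among zero and all basis functions occurring in the resulting networks.

Let $g^*$ be optimal. If it vanishes on the sample, zero is optimal too. Otherwise take $j$ with $g^*(x_j)=1$. The maximum of $c^j\cdot f$ is the integer $\max_g|c^j\cdot g|$, which is at least $2M$. Some basis function $g$ in the $j$th network has $|c^j\cdot g|$ within $1/2$ of this integer, and hence attains it. Functions vanishing at $x_j$ have $|c^j\cdot g|\le M$, so $g(x_j)=1$. Therefore $3M+c\cdot g\ge3M+c\cdot g^*$, and $g$ is optimal. □

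Thus every hardness result for agnostic PAC learning transfers to noise-free learning of networks. The familiar NP-hardness results for noise-free training [6, 9] restrict the number of hidden units. Here that number is unrestricted.

**Corollary 9** *Let $\mathcal G$ be the monomials or the halfspaces on $\{0,1\}^n$. Unless $RP=NP$, no polynomial-time randomized Turing machine properly learns $\mathcal N_1^{\mathcal G}$ from noise-free examples.*

**Proof.** Agnostic PAC learning of either class implies $RP=NP$ [14, 17], so we need only check bit lengths. In Fit, run the learner for error $\rho/2$. Reduce its output to at most $m+1$ terms by Carathéodory's theorem, and round the weights toward zero on a fixed grid of spacing at most $\rho/(2(m+1))$. The rounded network stays in the class, so bit lengths do not accumulate over the moves. Rounding the evaluation points in Lemma 3 is absorbed in $\zeta$.

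All query labels now have polynomial length. A realizable query is realized by a basic solution of a linear system with coefficients in $\{0,\pm1\}$, and hence by a target of polynomial description length. □

## 6 Learning with Larger Hypothesis Classes

### 6.1 Exceeding the Weight Bound

A noise-free learner which outputs networks of weight $1+\eta$, for any given $\eta$ and in time polynomial in $1/\eta$, can be made proper by dividing its output by $1+\eta$. One might therefore expect a vanishing excess weight to give agnostic learning with vanishing excess loss. This is false.

**Theorem 10** *If one-way permutations exist, there is a $\{0,1\}$-valued class $\mathcal G$ with the following properties.*

1. *$\mathcal N_1^{\mathcal G}$ is efficiently noise-free learnable by networks of weight $1+O((\log\log n)^2/\log n)$.*
2. *No polynomial-time algorithm agnostically learns $\mathcal N_1^{\mathcal G}$ to accuracy $1/8$ by networks of weight at most $\frac12\log n$.*

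For $n\ge16$, put
$$b=\lceil\log\log n\rceil,\qquad\nu=2^{-b},\qquad p=\lfloor(\log n)/b\rfloor.$$
Then $1/n\le\nu\le1/\log n$ and $\nu^{-p}\le n$. Let $q$ be the least power of two exceeding $256n^9$. Let $U=\mathbb F_q^3$, and fix $H\subset\mathbb F_q$ of size $\nu q$. For $s\in\{0,1\}^n$, let $Q_s$ be the polynomial of degree less than $n$ with coefficient vector $s$, and put
$$E_s=\{(\alpha,a,a')\in U:\ aQ_s(\alpha)+a'\in H\}.$$
This set has density $\nu$. Expectations over $U$ are uniform.

The next lemma is a standard decoding argument for concatenated codes, in the spirit of extractor codes [21]. It uses the algorithm of Guruswami and Sudan [13]. Given $N$ pairs in $\mathbb F_q^2$, that algorithm lists in polynomial time all polynomials of degree less than $n$ passing through more than $\sqrt{nN}$ of the pairs.

**Lemma 11** *Given $\mu:U\to[0,n]$ with $\mathbf E\mu=1$, one can compute in polynomial time a list containing every $s$ with $\mathbf E[\mu\mathbf 1_{E_s}]\le\nu/2$.*

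**Proof.** For $\beta\in\mathbb F_q$, let $\chi_\beta(a,a')=\mathbf 1[a\beta+a'\in H]-\nu$. By pairwise independence these functions are orthogonal, and their norms are at most 1. Put
$$C(\alpha,\beta)=\mathbf E_{a,a'}[\mu(\alpha,a,a')\chi_\beta(a,a')].$$
Bessel's inequality gives $\sum_\beta C(\alpha,\beta)^2\le n^2$ for each $\alpha$.

Call a pair *heavy* if $|C(\alpha,\beta)|\ge\nu/4$. With $\kappa=4n/\nu\le4n^2$, there are at most $q\kappa^2$ heavy pairs. For $s$ as in the statement, $\mathbf E_\alpha C(\alpha,Q_s(\alpha))\le-\nu/2$. Since $|C|\le n$, the polynomial $Q_s$ passes through at least $q/\kappa$ heavy pairs. As $q>n\kappa^4$, we have $q/\kappa>\sqrt{nq\kappa^2}$, so the algorithm of [13] lists $Q_s$. □

**Proof of Theorem 10.** Let $P$ be a one-way permutation of $\{0,1\}^n$. The domain is $\{0,1\}^n\times U\times\{1,\dots,n^2\}$. The first coordinate names a *block* and the second a *row* of that block. For a nonnegative function $e$ on a block, let $\bar e:U\to\mathbb R$ give its row averages, and put
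$$\|\bar e\|_p=(\mathbf E\,\bar e^{\,p})^{1/p},\qquad W(e)=\max\big(\|e\|_\infty,\ \|\bar e\|_p/\nu\big).$$
The functional $W$ is monotone, subadditive and positively homogeneous. The class $\mathcal G$ has two kinds of members.

- A *sparse* function is a $\{0,1\}$-valued $e$, supported in one block, with $W(e)\le1$. It is described by its block and its table of values.
- The function $g_s$ is the indicator of the rows outside $E_s$ in block $P(s)$. It is described by $s$.

*Hardness.* Given $\pi=P(s)$, use the uniform distribution on block $\pi$ with all labels equal to 1. The loss of $g_s$ is $\nu$. Each sparse function has mean at most $\nu$. So a network of weight at most $\frac12\log n$ which omits $g_s$ has mean at most $1/2$ on the block, and loss at least $1/4$. For large $n$, a learner with accuracy $1/8$ must output a network containing $g_s$, and so inverts $P$.

*Representing a nonnegative function.* We show that any $e\ge0$ on a block can be written efficiently as a combination of sparse functions, with weight $(1+O(1/n))W(e)$. After scaling, it suffices to write $e$ as a convex combination when $e\le1$ and $\|\bar e\|_p\le\nu(1-1/n)$.

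In each row, lay half-open intervals end to end, with lengths given by the values of $e$. For $\theta\in[0,1)$, select the entries whose intervals meet $\theta+\mathbb Z$. The average over $\theta$ of the resulting indicators is $e$. Each indicator has row averages at most $\bar e+1/n^2\le\bar e+\nu/n$, so it is sparse. Only polynomially many indicators occur as $\theta$ varies.

*Fitting one block.* Consider a block $\pi=P(s)$ met by the sample. On this block the target has the form $tg_s+e^+-e^-$, where $e^\pm$ are nonnegative combinations of sparse functions with weights $K^\pm$. Thus $W(e^\pm)\le K^\pm$. Put $K_\pi=|t|+K^++K^-$, so that $\sum_\pi K_\pi\le1$.

Let $y$ equal the labels at the sampled points of the block and zero elsewhere, and write $y=y_+-y_-$ for its positive and negative parts. For each sign with $W(y_\pm)>\|y_\pm\|_\infty$, apply Lemma 11 to
$$\mu=\bar y_\pm^{\,p}\big/\|\bar y_\pm\|_p^p\ \le\ \nu^{-p}\le n,$$
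and test each listed string against $P$. There are two cases.

Suppose $s$ is found. Let $y^\tau$ equal $y-\tau g_s$ at the sampled points and zero elsewhere, and put
$$\omega(\tau)=|\tau|+W(y^\tau_+)+W(y^\tau_-).$$
Since $y^t_\pm\le e^\pm$, we have $\omega(t)\le K_\pi$. The function $\omega$ is at least $\|y\|_\infty$, is $(1+2/\nu)$-Lipschitz, and has a minimizer with $|\tau|\le2\|y\|_\infty/\nu$. A grid search therefore minimizes it to within a factor $1+1/n$. This fits the labels with weight $(1+O(1/n))K_\pi$.

Suppose $s$ is not found. We represent $y_+$ and $y_-$ by sparse functions alone. By symmetry, assume $t\ge0$. Then $y_-\le e^-$, so $W(y_-)\le K^-$. Also $\|y_+\|_\infty\le t+K^+$. If $W(y_+)>\|y_+\|_\infty$, the absence of $s$ from the list shows that $E_s$ carries more than a fraction $\nu/2$ of $\mathbf E\,\bar y_+^{\,p}$. On those rows $g_s$ vanishes, so $y_+\le e^+$ there. Consequently
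$$(\nu/2)^{1/p}\|\bar y_+\|_p\le\|\bar e^+\|_p\le\nu K^+ .$$
In either event $W(y_+)+W(y_-)\le(2/\nu)^{1/p}K_\pi$.

*The learner.* Adding the networks for the separate blocks fits the whole sample exactly, with weight at most
$$(1+O(1/n))\,2^{(b+1)/p}=1+O\big((\log\log n)^2/\log n\big).$$
Each basis function is supported on at most $Z=q^3n^2$ points. By Cauchy–Schwarz, the Rademacher complexity of $\mathcal G\cup-\mathcal G$ on $M$ examples is at most $\sqrt{Z/M}$. Taking the convex hull does not change this complexity, and the quadratic loss is Lipschitz on the relevant range. Symmetrization and contraction [5] therefore bound the expected loss of our consistent network by $O(\sqrt{Z/M})$. By Markov's inequality, a polynomial sample suffices. □

### 6.2 Unrestricted Hypotheses

With no restriction on hypotheses, the two models can be separated independently of representation. We use the *noisy parity assumption*: no polynomial-time algorithm recovers a uniform $s\in\{0,1\}^n$, with nonnegligible probability, from uniform examples $(a,\,a\cdot s\bmod2)$ whose labels are flipped independently with probability $1/10$.

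**Theorem 12** *Suppose one-way permutations exist and the noisy parity assumption holds. There is a $\{0,1\}$-valued class $\mathcal G$ such that $\mathcal N_1^{\mathcal G}$ is efficiently noise-free learnable, but neither $\mathcal G$ nor $\mathcal N_1^{\mathcal G}$ is efficiently agnostically learnable.*

**Proof.** A one-way permutation gives a polynomial-time commitment $\mathrm{Com}(s;r)$ [10, Section 4.4.1]. Its value determines $s$, and for random $r$ the pairs $(s,\mathrm{Com}(s;r))$ and $(s,\mathrm{Com}(0^n;r))$ are computationally indistinguishable. Let $\mathcal G$ consist of the functions
$$g_{s,r}(\pi,a)=\mathbf 1[\pi=\mathrm{Com}(s;r)]\,(a\cdot s\bmod2).$$

On each block $\pi$, a target network is a multiple $w_\pi$ of a single parity, and $\sum_\pi|w_\pi|\le1$. If $a$ lies in the $\mathbb F_2$-span of the examples from its block, Gaussian elimination gives the exact label. Otherwise we predict zero, with loss at most $w_\pi^2$. Among $M+1$ examples, at most $n$ in each block lie outside the span of the others in that block. By exchangeability, the expected loss is at most $n\sum_\pi w_\pi^2/(M+1)\le n/(M+1)$.

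Now attach one commitment to $s$ to all the noisy parity examples. Then $g_{s,r}$ has loss $0.1$, so an agnostic learner for either class finds $h$ with loss at most $0.11$. The conditional mean of the label is $0.1$ or $0.9$, and its conditional variance is $0.09$. Rounding $h$ therefore disagrees with the parity on at most a fraction $0.02/0.16=1/8$ of inputs. Comparing rounded predictions at random pairs which differ in coordinate $i$, and taking a majority, recovers each $s_i$.

By indistinguishability, this procedure still recovers $s$ when a commitment to $0^n$ is attached instead. That contradicts the noisy parity assumption. □

## 7 Discussion and Open Problems

A proper learner for linear combinations gains nothing, up to polynomial factors, from a promise that the data are exact. We have not tried to optimize the polynomial in Theorem 2, and it is large. The least number of calls to the noise-free learner is unknown.

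Theorem 10 leaves open how much excess weight can be tolerated. Does a noise-free learner with weight $1+n^{-c}$, for a fixed $c>0$, yield proper agnostic learning to every constant accuracy? We do not know the answer even for weight $1+(\log n)^{-2}$.

Finally, our reduction runs the learner on distributions supported on subsets of a sample. It says nothing about a learner which works only for one input distribution, such as the Gaussian. An equivalence for a fixed distribution would need a different argument.
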